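# Biasing the Wrong Model: How Much Misspecification a Pointwise Forecast Can Repair in Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homem-de-Mello, Valencia, Lagos, and Lagos showed that a two-stage program with a random right-hand side can be solved with one suitably biased scenario. A bias can therefore repair a model that omits the uncertainty altogether. We ask which other wrong models it can repair. A planner places a fixed error distribution around a pointwise forecast, and the forecast is chosen to minimize the true cost of the planner's decision. For discrete first-stage decisions and linear recourse, we prove that the worst-case remaining loss is *exactly* the Wasserstein distance from the planner's distribution to the nearest shifted and shrunken copy of the true one. With mixed-integer recourse the same formula holds with only the shrinking factors 0 and 1. If the deterministic rows cannot be biased, only the factor 1 remains. We also characterize the repairable models for a given linear recourse function. For simple recourse the condition is the dispersive order of the marginals, whereas four shortage penalties on three or more rows already exclude everything except shrunken copies.

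## 1 Introduction

Stochastic programs are almost always solved with a distribution that differs from the true one. The classical way to control the consequences is stability theory: for Lipschitz costs, the loss is at most a multiple of the Wasserstein distance between the two distributions (Pflug, 2001; Rachev and Römisch, 2002). Later work adapts the distance to the problem at hand (Bertsimas and Mundru, 2023; Peyrousset and Tran, 2026).

Another line of work keeps the wrong model and tunes its parameters for the cost of the resulting decision (Donti, Amos, and Kolter, 2017). Elmachtoub, Lam, Zhang, and Zhao (2023) show that, under misspecification, such tuning is asymptotically at least as good as statistical fitting. Our concern is the size of the loss that the tuning leaves behind.

We consider two-stage programs

$$\min_{z\in Z}\ F(z):=f(z)+\mathbb E\,v(h_0+JX-Tz), \tag{1}$$

$$v(r):=\inf\{q^\top y:\ Wy=r,\ y\in K\}. \tag{2}$$

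The only random element is the error $X\in\mathbb R^d$. The map $J\xi=(\xi,0)\in\mathbb R^m$ places it in the first $d$ rows. For convex first stage and linear recourse, Homem-de-Mello, Valencia, Lagos, and Lagos (2024) prove that an optimal solution $z^*$ of (1) also solves the one-scenario problem with right-hand side $Tz^*$.[^1]

That scenario may alter the deterministic rows. If this is forbidden, an optimal scenario need not exist (Schutte, Veviurko, Postek, and Yorke-Smith, 2025; Er and Liu, 2025). For integer programs, single synthetic scenarios have performed well in experiments (Bengio, Frejinger, Lodi, Patel, and Sankaranarayanan, 2020; Hemmati Golsefidi and Pisinger, 2026).

Many planners are neither deterministic nor correct. They surround a forecast $\beta\in\mathbb R^m$ with an error $Y$ of their own and solve

$$\min_{z\in Z}\ F_\beta(z):=f(z)+\mathbb E\,v(\beta+JY-Tz). \tag{3}$$

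For instance, $Y$ may be Gaussian, or it may consist of regression residuals as in Kannan, Bayraksan, and Luedtke (2022). The one-scenario theorem says that a good $\beta$ repairs the crudest model, $Y=0$. *Which other models can a bias repair, and how much is lost when it cannot?* To our knowledge, this question has not been studied.

The answer involves the Wasserstein distance $d_W$ of order one, through

$$D_\Lambda:=\min_{\lambda\in\Lambda,\ b\in\mathbb R^d} d_W(Y+b,\ \lambda X). \tag{4}$$

Normalize costs so that the regret of each decision relative to $z^*$ is 1-Lipschitz in the error. We prove that the worst-case loss after optimal biasing takes exactly the following values.

| First stage | Recourse | Rows that may be biased | Worst-case loss |
|---|---|---|---|
| strictly convex | linear | all | $0$ |
| discrete | linear | all | $D_{[0,1]}$ |
| discrete | mixed-integer | all | $D_{\{0,1\}}$ |
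| discrete | either | the first $d$ | $D_{\{1\}}$ |

The formula joins the one-scenario theorem ($\lambda=0$) to the classical stability bound ($\lambda=1$). The upper bounds are short. The main work is the converse, which requires a single program that defeats all forecasts at once.

Two caveats are in order. As in the one-scenario theorem, the good forecasts depend on $z^*$, so the results describe what a training procedure can achieve at best. Also, the extremal programs may be large. For the second reason, we separately study small programs.

The paper is organized as follows. Section 2 gives an example. Section 3 constructs the repairing forecasts, and Section 4 proves that they cannot be improved in the worst case. Section 5 treats a given recourse function, and Section 6 concludes.

## 2 A motivating example: the newsvendor model with three lot sizes

A retailer orders 9, 10 or 11 units and faces demand $10+X$, with $X$ uniform on $[-2,2]$. Each unit of surplus or shortage costs 1, and the lot of size 10 carries a surcharge of $0.05$. Since $\mathbb E|r+X|=1+r^2/4$ for $|r|\le2$, we have $F(10)=1.05$ and $F(9)=F(11)=1.25$.

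A deterministic planner who receives the forecast $\beta=10$ orders 10 units. So does a planner whose error is uniform on $[-1,1]$, since that planner compares the costs $1$, $0.55$ and $1$.

Now let $Y=\pm1$ with equal probabilities. This is the best two-point approximation of $X$: its distance to $X$ is $1/2$, against $1$ for the deterministic model. Here $\mathbb E|r+Y|=\max\{1,|r|\}$. For $\beta\ge10$ the planner strictly prefers 11 to 10, and for $\beta\le10$ the planner strictly prefers 9 to 10. No forecast produces the optimal order, although the model is more accurate than the deterministic one.

Expression (4) detects this. In one dimension $d_W$ is the $L^1$ distance between quantile functions. By convexity and symmetry we may take $b=0$, so

$$D_{[0,1]}=\min_{0\le\lambda\le1}\int_0^1|1-2\lambda s|\,ds=\min_{1/2\le\lambda\le1}\Big(\lambda-1+\frac1{2\lambda}\Big)=\sqrt2-1 .$$

For the other two planners $D_{[0,1]}=0$.

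## 3 Repairing a model by a bias

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and integrable random vectors $X,Y$. By Kantorovich–Rubinstein duality, $d_W(V,V')$ is the supremum of $\mathbb E\varphi(V)-\mathbb E\varphi(V')$ over 1-Lipschitz functions $\varphi$. For non-empty closed $\Lambda\subseteq[0,1]$ the minimum in (4) is attained, since its objective is continuous and is at least $\|\mathbb EY+b-\lambda\mathbb EX\|$.

The recourse is *linear* if $K$ is the nonnegative orthant. It is *mixed-integer* if $K$ is a polyhedral cone with integrality imposed on some coordinates. The homogeneous constraints that define $K$ are structural and are not forecast.

**Assumption 1.** *The function $v$ is finite, and $v(r)\le C\|r\|_2$ for some constant $C$.*

Since $K$ is closed under addition, $v$ is subadditive, a standard property of value functions (Blair and Jeroslow, 1977). Under Assumption 1, which we impose throughout, $v$ is therefore Lipschitz and $v(0)=0$.

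For linear recourse the assumption says that $U:=\{u:W^\top u\le q\}$ is non-empty and bounded, and then $v(r)=\max_{u\in U}u^\top r$. We call a maximum of finitely many linear forms *polyhedral*. By linear programming duality, every polyhedral function is a linear recourse function.

Unless stated otherwise, $Z$ is finite and non-empty. Forecasts are *free* if they range over $\mathcal B=\mathbb R^m$, and *restricted* if they range over $\mathcal B=h_0+J\mathbb R^d$. The *loss* of a program is

$$\inf_{\beta\in\mathcal B}\ \max_{z\in\operatorname{argmin}F_\beta}F(z)\ -\ \min_{z\in Z}F(z). \tag{5}$$

In a contextual problem, (5) applies to each value of the covariates. It is the error that remains with unlimited data and an arbitrarily flexible forecast function.

Write $G(z,h)=f(z)+v(h-Tz)$. The program has *sensitivity at most $L$* if, for some minimizer $z^*$ of $F$, the map

$$\xi\mapsto G(z,h+J\xi)-G(z^*,h+J\xi)$$

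is $L$-Lipschitz for all $z\in Z$ and $h\in\mathbb R^m$. This normalization ignores costs that are common to all decisions. If $v$ is $L_0$-Lipschitz in the uncertain rows, the sensitivity is at most $2L_0$.

**Proposition 1.** *Consider a program with sensitivity at most $L$. Let $\lambda\in[0,1]$ if the recourse is linear, and $\lambda\in\{0,1\}$ if it is mixed-integer. For $b\in\mathbb R^d$, put*

$$\beta=(1-\lambda)Tz^*+\lambda h_0+Jb .$$

*Then, for every $z\in Z$,*

$$F(z)-F(z^*)\le F_\beta(z)-F_\beta(z^*)+L\,d_W(Y+b,\lambda X). \tag{6}$$

*Proof.* For the allowed values of $\lambda$ we have $v(r)=v(\lambda r)+v((1-\lambda)r)$. Subadditivity gives $v(r+x)\le v(\lambda r+x)+v((1-\lambda)r)$. Hence

$$v(r+x)-v(r)\le v(\lambda r+x)-v(\lambda r).$$

Let $R(h)=G(z,h)-G(z^*,h)$ and $\beta_0=\beta-Jb$. Taking $r=h_0+JX-Tz^*$ and $x=T(z^*-z)$, we obtain

$$F(z)-F(z^*)\le \mathbb E\,R(\beta_0+\lambda JX)\le \mathbb E\,R(\beta_0+J(Y+b))+L\,d_W(Y+b,\lambda X).$$

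The last expectation equals $F_\beta(z)-F_\beta(z^*)$. □

The proof uses neither finiteness nor convexity of $Z$. With $Y=0$, $b=0$ and $\lambda=0$, it extends the one-scenario theorem to integer variables in both stages. Strictly convex problems allow much more.

**Proposition 2.** *Suppose that $Z$ is compact and convex, $f$ is continuous and strictly convex, the recourse is linear, and forecasts are free. Then the loss is zero for every $X$ and $Y$.*

*Proof.* Define

$$A(r)=\mathbb E\,v(r+JX),\qquad B(r)=\mathbb E\,v(r+JY). \tag{7}$$

These convex functions differ from $v$ by bounded amounts, so their conjugates $A^*$ and $B^*$ have domain $U$. The optimality conditions for (1) give $u\in\partial A(h_0-Tz^*)\subseteq U$ such that $z^*$ minimizes $f_u(z):=f(z)-u^\top Tz$ on $Z$.

The function $B(r)-u^\top r$ is bounded below. Let $\hat r$ minimize it to within $\varepsilon$, and put $\beta=\hat r+Tz^*$. Then

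$$F_\beta(z)-F_\beta(z^*)\ge f_u(z)-f_u(z^*)-\varepsilon .$$

The planner's decision is thus an $\varepsilon$-minimizer of $f_u$. By compactness and strict convexity it tends to $z^*$ as $\varepsilon\to0$. Since $F$ is continuous, the loss is zero. □

## 4 The loss that no bias can remove

We now show that Proposition 1 is best possible for discrete decisions. Our programs contain a deterministic row whose true value is 1. The forecast $t$ for this row acts as the shrinking factor. We first construct functions that detect a bad pair $(b,t)$, and then turn them into first-stage decisions.

Call a function on $\mathbb R^d\times\mathbb R$ *PL* if it is a difference of two polyhedral functions. This class is closed under linear combinations, maxima and minima. A *test* is a finite sum

$$\Phi(\xi,t)=\sum_k\min\{g_k(\xi,t),\rho_k\},$$

where $\rho_k>0$, the $g_k$ are nonnegative and PL, and

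$$\sum_k|g_k(\xi,t)-g_k(\xi',t)|\le\|\xi-\xi'\|\qquad\text{for all }\xi,\xi',t. \tag{8}$$

Given $\gamma>0$, the test *rejects* $(b,t)$ if

$$\mathbb E\,\Phi(Y+b,t)>\mathbb E\,\Phi(X,1)+\gamma. \tag{9}$$

Tests are bounded and continuous, so each test rejects an open set.

**Lemma 1.** *Let $\Gamma\subseteq\mathbb R$ be closed, let $\Lambda=\Gamma\cap[0,1]$ be non-empty, and let $0<\gamma<D_\Lambda$. There exist $\varepsilon>0$ and finitely many tests such that every $(b,t)$ with $\operatorname{dist}(t,\Gamma)\le\varepsilon$ is rejected by one of them.*

*Proof.* For every $\theta\in(0,1)$ there is a polyhedral norm $\nu$ with $\theta\|\cdot\|\le\nu\le\|\cdot\|$. We first find a test for each point $(b,\lambda)\in\mathbb R^d\times\Gamma$.

*Case 1: $\lambda\notin[0,1]$.* If $\lambda<0$, use $\min\{C(-t)_+,2\gamma\}$ with $C|\lambda|=2\gamma$. If $\lambda>1$, use $\min\{Ct_+,C\lambda\}$ with $C(\lambda-1)=2\gamma$.

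*Case 2: $\lambda=0$.* Here $\mathbb E\|Y+b\|\ge D_\Lambda>\gamma$. Choose $\nu$ and $\rho$ with $\mathbb E\min\{\nu(Y+b),\rho\}>\gamma$. Then $\min\{(\nu(\xi)-Ct)_+,\rho\}$ rejects $(b,0)$ for large $C$, because its expectation at $(X,1)$ tends to zero.

*Case 3: $0<\lambda\le1$.* Since $d_W(Y+b,\lambda X)>\gamma$, some 1-Lipschitz function $a$ satisfies

$$\lambda\,\mathbb E\,a\big((Y+b)/\lambda\big)>\lambda\,\mathbb E\,a(X)+\gamma. \tag{10}$$

The following changes preserve this strict inequality. Truncating $a$ at a large level and adding a constant, we may assume $0\le a\le c$ with $c>0$. Multiplying by $\theta$ close to 1, we may assume that $a$ is 1-Lipschitz for $\nu$. For a dense sequence $(\xi_i)$, the functions $\min\{c,\min_{i\le n}[a(\xi_i)+\nu(\cdot-\xi_i)]\}$ then decrease to $a$. We may therefore assume that

$$a(\xi)=\min\Big\{c,\ \min_{i\le n}[c_i+\nu(\xi-\xi_i)]\Big\},\qquad c_i\ge0 .$$

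The function $\tilde a(\xi,t)=\min\{ct,\min_{i\le n}[c_it+\nu(\xi-t\xi_i)]\}$ is PL, is 1-Lipschitz in $\xi$, and equals $t\,a(\xi/t)$ for $t>0$. We cut it into $\ell$ layers. With $\delta=c/\ell$, put

$$g_k=\min\{(\tilde a-k\delta t_+)_+,\ \delta t_+\},\qquad \rho_k=\lambda\delta,\qquad k=0,\dots,\ell-1 .$$

For $t\le0$ all $g_k$ vanish. For fixed $t>0$ they are nondecreasing functions of $\tilde a$, and their sum is $\tilde a$. Thus (8) holds.

At $t=\lambda$ we have $g_k\le\rho_k$, so $\Phi(\xi,\lambda)=\lambda a(\xi/\lambda)$. At $t=1$ at most $a(\xi)/\delta+1$ layers are nonzero, so $\Phi(\xi,1)\le\lambda a(\xi)+\lambda\delta$. For large $\ell$, (10) now gives (9).

It remains to reduce to finitely many tests. Let $\rho=\mathbb E\nu(X)+1+2\gamma$ and $\Phi_0=\min\{\nu(\xi)+|t|,\rho\}$. Then $\mathbb E\Phi_0(X,1)\le\rho-2\gamma$, whereas $\mathbb E\Phi_0(Y+b,t)\to\rho$ as $\|b\|+|t|\to\infty$. So $\Phi_0$ rejects everything outside a compact set.

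Finitely many further tests cover the intersection of that set with $\mathbb R^d\times\Gamma$. The unrejected points then form a compact set disjoint from the closed set $\mathbb R^d\times\Gamma$, which gives $\varepsilon$. □

We can now state the main result. It requires nothing of $X$ and $Y$ beyond integrability.

**Theorem 1.** *The supremum of the loss over all programs with finite $Z$, any number $m\ge d$ of rows, and sensitivity at most 1 equals*

1. *$D_{[0,1]}$ for linear recourse and free forecasts;*
2. *$D_{\{0,1\}}$ for mixed-integer recourse and free forecasts;*
3. *$D_{\{1\}}$ for either type of recourse and restricted forecasts.*

*The lower bounds hold with $f$ linear and $Z=\{z\in\{0,1\}^n:\sum_iz_i\le1\}$, however the planner breaks ties.*

*Proof.* The upper bounds follow from (6), because a minimizer $z$ of $F_\beta$ satisfies $F_\beta(z)\le F_\beta(z^*)$. For $\lambda=1$, the forecast of Proposition 1 is restricted.

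For the lower bounds we may assume $D_\Lambda>0$. Fix $0<\gamma_0<\gamma<D_\Lambda$, and apply Lemma 1 with $\Gamma=\mathbb R$, $\mathbb Z$ or $\{1\}$, respectively. Index the terms of the resulting tests $\Phi_j$ by disjoint sets $S_j$ with union $S$. Write $g_k=g_k^+-g_k^-$ with $g_k^\pm$ polyhedral. Choose $M$ so large that

$$M>\gamma,\qquad |S|\gamma/M<\gamma-\gamma_0,\qquad 2M\varepsilon>\gamma .$$

*The program for parts 1 and 3.* The rows are $(\xi,t,s)\in\mathbb R^d\times\mathbb R\times\mathbb R^S$, and $h_0=(0,1,0)$. The recourse function is

$$v(\xi,t,s)=\sum_{k\in S}\Big[\max\{g_k^+(\xi,t),\ g_k^-(\xi,t)+s_k\}+M(s_k)_+\Big]. \tag{11}$$

It is polyhedral. Its $k$th term equals $g_k^-+w(g_k,s_k)$, where $w(g,s):=\max\{g,s\}+Ms_+$.

Let $e_k$ be the unit vector of row $s_k$. We use two kinds of *moves* $\sigma\in\mathbb R^m$: a guard move $-e_k$ for each $k$, and a test move $\sigma_j=\sum_{k\in S_j}\rho_ke_k$ for each $j$. Put $\Delta_\sigma(h)=v(h+\sigma)-v(h)$. Each move receives a binary variable with column $-\sigma$ in $T$ and first-stage cost

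$$\gamma_0-\mathbb E\,\Delta_\sigma(h_0+JX).$$

At most one move may be selected. Thus $z^*=0$ is the unique optimal decision, and every other decision costs exactly $\gamma_0$ more. The map $g\mapsto w(g,s+x)-w(g,s)$ is 1-Lipschitz for all $s$ and $x$. By (8), the sensitivity is at most 1.

Say that $\sigma$ *defeats* $\beta$ if

$$\mathbb E\,\Delta_\sigma(\beta+JY)-\mathbb E\,\Delta_\sigma(h_0+JX)<-\gamma_0 .$$

In that case the planner strictly prefers $\sigma$ to $z^*$. We show that every allowed forecast $\beta=(b,t,s)$ is defeated.

Suppose first that $s_k>\gamma/M$ for some $k$. Since $g_k\ge0$, we have $\Delta_{-e_k}(X,1,0)=0$. On the other hand,

$$\Delta_{-e_k}(Y+b,t,s)\le-M\min\{s_k,1\}<-\gamma .$$

The guard move therefore defeats $\beta$.

Suppose next that $s_k\le\gamma/M$ for all $k$. By convexity, $w(g,s+\rho)-w(g,s)$ is nondecreasing in $s$. For $g,s\ge0$ it satisfies

$$w(g,s+\rho)-w(g,s)\le(M+1)\rho-\min\{g,\rho\}+s,$$

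with equality at $s=0$. Applying this bound at $s=\gamma/M$ and summing over $S_j$ gives

$$\mathbb E\Delta_{\sigma_j}(\beta+JY)-\mathbb E\Delta_{\sigma_j}(h_0+JX)\le\mathbb E\Phi_j(X,1)-\mathbb E\Phi_j(Y+b,t)+|S|\gamma/M .$$

If $\Phi_j$ rejects $(b,t)$, the right-hand side is less than $-\gamma_0$. Hence every forecast with $\operatorname{dist}(t,\Gamma)\le\varepsilon$ is defeated. This covers all free forecasts in part 1 and all restricted forecasts in part 3.

*The program for part 2.* Add a row $s_0$ with true value 0, and add to (11) the term

$$M\operatorname{dist}(t-s_0,\mathbb Z)+M|s_0| .$$

The result has the form $\min_{i\in\mathbb Z}\bar v(r,i)$ with $\bar v$ polyhedral. It is a mixed-integer recourse function: take $K=\{y=(r,i,\tau):\tau\ge\bar v(r,i),\ i\in\mathbb Z\}$, $Wy=r$ and $q^\top y=\tau$. It is finite and at most $\bar v(r,0)$, so Assumption 1 holds.

Add the two moves $\pm\frac12e_0$, priced by the same rule as before. Their increments do not depend on $\xi$, and the increments of the earlier moves are unchanged. The sensitivity is thus still at most 1.

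We have $\operatorname{dist}(\tau\pm\frac12,\mathbb Z)=\frac12-\operatorname{dist}(\tau,\mathbb Z)$. So the new move whose sign is opposite to that of $s_0$ (either one, if $s_0=0$) has increment

$$M\big[1-2\operatorname{dist}(t-s_0,\mathbb Z)-2\min\{|s_0|,\tfrac12\}\big]\le M\big[1-2\operatorname{dist}(t,\mathbb Z)\big].$$

At the true values $(t,s_0)=(1,0)$, both new moves have increment $M$. One of them therefore defeats any forecast with $\operatorname{dist}(t,\mathbb Z)>\varepsilon$. The remaining forecasts are defeated by the earlier moves.

In all three parts the loss equals $\gamma_0$, under any tie-breaking rule. Letting $\gamma_0\uparrow D_\Lambda$ completes the proof. □

The formula has concrete consequences. Let $e_N(X)$ be the infimum of $d_W(X,V)$ over random vectors $V$ with at most $N$ values. In particular, $e_1(X)=\min_c\mathbb E\|X-c\|$ measures the spread of $X$.

**Corollary 1.** *Let $X$ be non-constant.*

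1. *If $Y$ takes at most $N$ values, then $D_{[0,1]}\ge \dfrac{e_1(Y)\,e_N(X)}{e_1(X)+e_N(X)}$.*
2. *If $Y=\theta X$ with $0<\theta<1$, then $D_{[0,1]}=0$ and $D_{\{0,1\}}=\min\{\theta,1-\theta\}\,e_1(X)$.*

*Proof.* For part 1, let $\omega=d_W(Y+b,\lambda X)$. Then $\omega\ge\lambda e_N(X)$, and the triangle inequality gives $e_1(Y)\le\omega+\lambda e_1(X)$. Eliminating $\lambda$ proves the bound.

For part 2, the factor $\lambda=\theta$ gives distance zero, and $\lambda=0$ gives $\theta e_1(X)$. For $\lambda=1$, write $b=(1-\theta)c$. The obvious coupling and the 1-Lipschitz function $\|\cdot-c\|$ show that $d_W(\theta X+b,X)=(1-\theta)\mathbb E\|X-c\|$. It remains to minimize over $c$. □

If $X$ has a density, then $N$ balls of radius $cN^{-1/d}$ carry probability at most $1/2$ when $c$ is small, so $e_N(X)\ge\frac c2N^{-1/d}$. An ensemble of $N$ residuals with about the right spread therefore keeps a worst-case loss of order at least $N^{-1/d}$, even after optimal biasing. A single scenario has loss zero.

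## 5 The case of a given recourse function

We now fix a linear recourse function $v$ and add no rows. Thus $m=d$, although components of $X$ and $Y$ may be constant. Say that $Y$ is *repairable for $v$* if the loss is zero for every finite $Z$ and all $f$, $T$ and $h_0$.

Let $A$ and $B$ be as in (7). Their conjugates are closed convex functions whose domain is the polytope $U$, so they are continuous on $U$ (Rockafellar, 1970, Theorem 10.2).

**Theorem 2.** *Suppose that $U$ has non-empty interior. The following are equivalent.*

*(i) $Y$ is repairable for $v$.*

*(ii) For every $r$ there exists $\hat r$ such that*

$$A(r+x)-A(r)\le B(\hat r+x)-B(\hat r)\qquad\text{for all }x. \tag{12}$$

*(iii) $A^*-B^*$ is convex on $U$.*

*Proof.* (iii)⇒(ii). Let $H=A^*-B^*$ on $U$ and $H=+\infty$ elsewhere. The conjugate of a sum of proper convex functions with a common domain is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Hence $A(r)=\min_{r'}[B(r')+H^*(r-r')]$. If $\hat r$ attains this minimum, then $A(r+x)\le B(\hat r+x)+H^*(r-\hat r)$, which is (12).

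(ii)⇒(i). Take $r=h_0-Tz^*$ and $\beta=\hat r+Tz^*$. Then (12) gives $F(z)-F(z^*)\le F_\beta(z)-F_\beta(z^*)$ for all $z$.

(i)⇒(iii). Let $u\in\operatorname{int}U$ and $r\in\partial A^*(u)$, so that $u\in\partial A(r)$. Let $Z_n\ni0$ be a finite $1/n$-net of the ball of radius $n$. Take $T=-I$, $h_0=r$, $f(0)=0$, and

$$f(x)=1/n-A(r+x)+A(r)\qquad(x\in Z_n\setminus\{0\}).$$

Every nonzero decision costs $1/n$ more than the decision 0. By (i), some forecast $\beta_n$ makes 0 optimal for the planner. Since $A$ and $B$ are Lipschitz,

$$B(\beta_n+x)-B(\beta_n)\ge A(r+x)-A(r)-O(1/n)\qquad(\|x\|\le n). \tag{13}$$

We claim that $(\beta_n)$ is bounded. As $u$ is interior, $B_u(\beta):=B(\beta)-u^\top\beta\ge c\|\beta\|-c'$ for some $c>0$ and $c'$. Suppose that $\|\beta_n\|\to\infty$ along a subsequence, and put $x_n=-\beta_n/\|\beta_n\|$. Convexity gives

$$B_u(\beta_n+x_n)-B_u(\beta_n)\le\frac{B_u(0)-B_u(\beta_n)}{\|\beta_n\|}\le-c+o(1).$$

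By (13) and $u\in\partial A(r)$, the left-hand side is at least $-O(1/n)$, a contradiction.

A limit point $\hat r$ of $(\beta_n)$ satisfies (12). In particular, $u\in\partial B(\hat r)$. Taking conjugates in (12) yields

$$A^*(u')-r^\top u'+A(r)\ge B^*(u')-\hat r^\top u'+B(\hat r)\qquad(u'\in U),$$

and both sides vanish at $u'=u$. So $A^*-B^*$ has a supporting affine minorant at every interior point of $U$. It is therefore convex on the interior, and on all of $U$ by continuity. □

Let $Q_V$ denote the left-continuous quantile function of a random variable $V$.

**Corollary 2.** *For simple recourse, $v(r)=\sum_i[\alpha_ir_i+\kappa_i(r_i)_+]$ with $\kappa_i>0$, the model $Y$ is repairable if and only if $Q_{X_i}-Q_{Y_i}$ is nondecreasing for every $i$.*

*Proof.* We use the Conditional Value-at-Risk identity $\inf_\theta[p\theta+\mathbb E(V-\theta)_+]=\int_{1-p}^1Q_V$ (Rockafellar and Uryasev, 2002). At $u_i=\alpha_i+\kappa_ip_i$ with $p\in[0,1]^d$, it gives

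$$(A^*-B^*)(u)=\text{constant}-\sum_i\kappa_i\int_{1-p_i}^1(Q_{X_i}-Q_{Y_i}).$$

This is convex exactly under the stated condition. □

The condition is the *dispersive order* of Bickel and Lehmann (1979). For Gaussian errors, it says only that the planner overstates no marginal variance.

### 5.1 The case with coupled rows

Corollary 2 admits many more models than Theorem 1, so one might attribute the rigidity in Theorem 1 to the size of its programs. The next result shows that four shortage penalties suffice.

**Theorem 3.** *Let $d\ge3$. The model $Y$ is repairable for every recourse function*

$$v(r)=\sum_{k=1}^4(a_k^\top r)_+,\qquad a_k\in\mathbb R^d, \tag{14}$$

*if and only if $Y$ has the distribution of $\lambda X+b$ for some $\lambda\in[0,1]$ and $b\in\mathbb R^d$.*

*Proof.* Sufficiency follows from Proposition 1. For necessity we center $X$ and $Y$, which does not affect repairability. For a random variable $V$, put $I_V(\theta)=[\mathbb P(V<\theta),\mathbb P(V\le\theta)]$.

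*Step 1: three quantiles can be matched simultaneously.* Let $P:\mathbb R^d\to\mathbb R^2$ be linear, and let $c_1,c_2,c_3$ span $\mathbb R^2$. We claim that for every $\xi\in\mathbb R^2$ there is $\hat\xi\in\mathbb R^2$ with

$$I_{c_k^\top PX}(c_k^\top\xi)\subseteq I_{c_k^\top PY}(c_k^\top\hat\xi),\qquad k=1,2,3. \tag{15}$$

Choose $t_k$ so that the vectors $\ell_k=(c_k,t_k)$ form a basis of $\mathbb R^3$. Take $M>\sum_k\|\ell_k\|_2$ and put

$$w(r)=\sum_{k=1}^3(\ell_k^\top r)_++M(r_3)_+ .$$

If $E:\mathbb R^d\to\mathbb R^3$ is linear and onto, then $w\circ E$ has the form (14). Every program with recourse $w$ and errors $EX,EY$ lifts to an equivalent one with recourse $w\circ E$ and errors $X,Y$, by applying a right inverse of $E$ to $T$ and $h_0$. So condition (iii) of Theorem 2 holds for $(w,EX,EY)$.

Onto maps are dense because $d\ge3$. The expected recourse functions depend continuously on $E$ in the supremum norm, and hence so do their conjugates. Thus (iii), and with it (ii), also holds for $E=(P,0)$.

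For this $E$ the third row is deterministic. We can write $A=A_0+M(r_3)_+$ and $B=B_0+M(r_3)_+$, where $A_0$ and $B_0$ collect the first three terms. Applying (12) at $r=(-\xi,0)$ gives

$$\partial A_0(r)+[0,M]e_3\subseteq\partial B(\hat r).$$

If $\hat r_3\ne0$, the right-hand side has diameter at most $\sum_k\|\ell_k\|_2<M$, which is impossible. So $\hat r=(-\hat\xi,0)$ for some $\hat\xi$. Comparing support functions, we cancel the segment $[0,M]e_3$ and obtain $\partial A_0(r)\subseteq\partial B_0(\hat r)$. Finally,

$$\partial A_0(r)=\sum_k\big(1-I_{c_k^\top PX}(c_k^\top\xi)\big)\ell_k,$$

and likewise for $B_0$. Since the $\ell_k$ form a basis, (15) follows.

*Step 2: each projection of $Y$ is a rescaled projection of $X$.* Fix $a\in\mathbb R^d$, and put $V=a^\top X$ and $V'=a^\top Y$. Given distinct $\theta_1,\theta_2,\theta_3$, use (15) with $Px=(a^\top x,0)$, $c_k=(1,\theta_k)$ and $\xi=(0,1)$. We obtain an affine function $\psi$ with $I_V(\theta_k)\subseteq I_{V'}(\psi(\theta_k))$ for each $k$.

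For $p\in(0,1)$ we always have $p\in I_V(Q_V(p))$. If $Q_{V'}$ is continuous at $p$, then $p\in I_{V'}(\theta)$ forces $\theta=Q_{V'}(p)$. Given three such continuity points, choose the $\theta_k$ to include their images under $Q_V$. Then $Q_{V'}=\psi\circ Q_V$ at these three points.

If $V$ is constant, it follows that $V'$ is constant. Otherwise, fix two continuity points with different values of $Q_V$ and vary the third. This shows that a single nondecreasing affine $\psi$ works almost everywhere. As both variables are centered, $a^\top Y$ has the distribution of $\lambda(a)\,a^\top X$ for some $\lambda(a)\ge0$.

*Step 3: the factor does not depend on the direction.* Suppose that neither $V_1=a_1^\top X$ nor $V_2=a_2^\top X$ vanishes almost surely. If $V_2=cV_1$ almost surely, Step 2 gives $(a_2-ca_1)^\top Y=0$. Then $\lambda(a_1)=\lambda(a_2)$, because $\lambda(a)=\mathbb E|a^\top Y|/\mathbb E|a^\top X|$.

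Assume now that $V_1$ and $V_2$ are linearly independent. Call $\theta$ *regular* for $V$ if both $[\theta,\theta+\eta)$ and $(\theta-\eta,\theta]$ have positive probability for every $\eta>0$. Almost every value of $V$ is regular, since the other points are covered by countably many null intervals.

For regular $\theta$ and $\lambda\ge0$, the inclusion $I_V(\theta)\subseteq I_{\lambda V}(\hat\theta)$ forces $\hat\theta=\lambda\theta$. Indeed, if $\hat\theta>\lambda\theta$, then for small $\eta$

$$\mathbb P(\lambda V<\hat\theta)\ge\mathbb P(V<\theta+\eta)>\mathbb P(V<\theta),$$

contrary to the inclusion. The other direction is symmetric.

Apply (15) with $Px=(a_1^\top x,a_2^\top x)$ and $(c_1,c_2,c_3)=(e_1,e_2,e_1+e_2)$, taking for $\xi$ a realization of $PX$. It follows that, almost surely,

$$\lambda(a_1+a_2)(V_1+V_2)=\lambda(a_1)V_1+\lambda(a_2)V_2 .$$

Linear independence gives $\lambda(a_1)=\lambda(a_2)$.

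By the Cramér–Wold theorem, $Y$ has the distribution of $\lambda X$ for a single $\lambda\ge0$. If $X=0$, take $\lambda=0$. Otherwise choose $a$ with $a^\top X$ non-constant. The function $(a^\top r)_+$ has the form (14), so the lifting argument of Step 1 and Corollary 2 show that $(1-\lambda)Q_{a^\top X}$ is nondecreasing. Hence $\lambda\le1$. □

For example, let $X$ and $Y$ be Gaussian with covariances $\Sigma$ and $\Sigma'$, and let $d\ge3$. Unless $\Sigma'=\lambda^2\Sigma$ with $\lambda\in[0,1]$, some program with recourse (14) has positive loss. This remains true however small $\Sigma'$ is.

## 6 Conclusions

The one-scenario theorem can be read as a statement about a misspecified model, and we have determined how far that reading extends. With a strictly convex first stage, a bias repairs any error distribution to arbitrary accuracy. With discrete decisions and linear recourse, the models that can always be repaired are those with the correct shape and no more than the correct scale. With mixed-integer recourse, they are those that represent the uncertainty exactly, up to a shift, or not at all. For every other model, (4) gives the exact worst-case loss.

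We have not settled whether the rigidity of Theorem 3 holds for programs with exactly two rows. Nor have we bounded the size of a program needed to approach the supremum in Theorem 1, or addressed how to compute a repairing forecast without first solving the stochastic program.

[^1]: Their theorem also allows a random $T$, replaced by its mean. We keep $T$ fixed because that replacement can fail. Take $f(z)=(z-1)^2/2$, $v=|\cdot|$, right-hand side 0, and $T=\pm1$ with equal probabilities. The true solution is 0, while the mean matrix gives 1.
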